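\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\hr}{\hat\rho}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{qst}[thm]{Question}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\title{Sequential Approval Voting with Few Insiders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee elects one of its members by open sequential approval voting. Each member wants to win, and otherwise wants a winner whom he confirms. For truth-biased voters, Babichenko, Dean and Tennenholtz showed that the worst-case ratio between the highest popularity and the popularity of an equilibrium winner lies between $3/2$ and $2$. We ask how many members must have a conflict of interest for such a loss to occur. Assume that every confirmed member is eligible for election, and call a member an \emph{insider} if he is eligible and also confirms somebody. We prove that the threshold is two insiders. With at most one, the winner of every pure subgame perfect equilibrium is within one confirmation of the most popular member. With two, there are networks and voting orders in which the ratio is arbitrarily close to $2$ in every such equilibrium, even though nobody confirms either insider. The same networks give the same ratio when all members are eligible, and none of their members both confirms and is confirmed.
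\end{abstract}

\section{Introduction}
Suppose that a department is choosing its head. The members speak in a fixed order, each names any number of colleagues, and the colleague named most often is elected. Everyone knows who considers whom fit for the job. These opinions form a directed graph, the \emph{confirmation network}, and the \emph{popularity} of a member is his in-degree.

Babichenko, Dean and Tennenholtz~\cite{BDT} showed that this procedure can elect a member who is far from the most popular. The source of the trouble is a conflict of interest: a member who can be elected may deny his vote to a rival whom he confirms. In the examples of~\cite{BDT}, the number of contenders who confirm a rival is about as large as the popularity that is lost. It is tempting to conclude that each such conflict costs about one vote, so that a large department with only a few of them is safe.

To test this, we allow the list of eligible members to be shorter than the list of voters. We call a member an \emph{insider} if he is eligible and confirms somebody. \emph{How many insiders does it take to spoil the election?} The next example shows that an insider can matter even when nobody wants him elected, because the other voters can use him as a threat. As in~\cite{BDT}, voters would rather omit a name they confirm than add a name they do not confirm.

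\begin{exm}\label{exm}
Ten members vote in the order $x,1,2,3,4,y,b,z,5,s$, which also breaks ties. The five lettered members are eligible. The confirmations are
\[
1\to x,\qquad 2\to x,s,\qquad 3\to x,y,\qquad 4\to y,s,\qquad z\to y,s,\qquad 5\to s.
\]
Thus $s$ has popularity four, $x$ and $y$ have popularity three, and $z$ is the only insider.

Let $x$ vote for $\{b,z\}$ and let $1$ vote for $\{x,b,z\}$. If $2$ votes for $x$ alone, then $x$ wins. If $2$ votes for $\{x,s\}$ or $\{s\}$, then $3$ can answer with $\{y,z\}$, which gives $z$ three votes. Now $4$ cannot elect $s$ by naming only members he confirms, since $z$ would abstain and win the tie. So $4$ votes for $y$ alone, $y$ blocks $z$ by voting for $b$, and $y$ wins. Voter $3$ can therefore secure a winner he confirms, and $2$ cannot elect $s$ in this way. It follows that $x$ is elected in every equilibrium. If $z$ is made ineligible, then $s$ is elected (Theorem~\ref{thm:one}).
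\end{exm}

\subsection{Related work}
The closest work is~\cite{BDT}, where all agents are eligible. It proves that the additive loss of popularity is unbounded and that the worst-case ratio for approval voting is between $3/2$ and $2$, and it asks whether these bounds can be narrowed. We take from it the model, the notion of potential, Observation~\ref{obs}, the upper bound of $2$, and the idea of disciplining a line of voters by a chain of threats. Voting for an unwanted alternative in order to create a threat appears in~\cite[Example~2]{BDT} and in~\cite{Paradoxes}.

For disjoint sets of voters and alternatives, bad outcomes of sequential voting were found by Desmedt and Elkind~\cite{DE}, by Xia and Conitzer~\cite{XC}, and in~\cite{Paradoxes}. In these works all voters may have rich preferences. In contrast, Brams and Fishburn~\cite{BF} showed that truthful approval voting is dominant in a simultaneous election when preferences have two levels. Our insiders are the only voters whose preferences can have three levels, and the case without insiders is the easy sequential counterpart of that fact.

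That a losing candidate can change the result by withdrawing is the theme of strategic candidacy~\cite{DJL,BC}. Our construction shows how large this effect can be in a confirmation network. Impartial selection~\cite{AFPT,HM} deals with conflicts of interest by changing the voting rule, whereas we keep the rule fixed.

\subsection{Our contribution}
We determine the worst-case popularity ratio of sequential approval voting for every bound on the number of insiders. Asymptotically it is $1$ when at most one insider is allowed, and $2$ as soon as two are allowed. The main step is to show that two insiders can be reused, off the equilibrium path, to support arbitrarily many different threats. As a by-product, the bound of $2$ in~\cite{BDT} is tight even for the best equilibrium, and even on networks in which no agent has both an in-edge and an out-edge.

\subsection{The model}
Let $A$ be an ordered set of $n$ agents and let $G$ be a directed graph on $A$ without loops. We write $\Gamma(x)$ for the set of agents that $x$ confirms, and call $x$ a \emph{supporter} of each of them. A nonempty set $C\subseteq A$ of \emph{eligible} agents is given, and it contains every agent who has a supporter. The model of~\cite{BDT} is the case $C=A$. An \emph{insider} is an agent $x\in C$ with $\Gamma(x)\neq\emptyset$.

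All agents vote openly, in the order of $A$. A ballot of $x$ is a set $B\subseteq C\setminus\{x\}$. The eligible agent with the most votes is elected, and ties go to the earliest agent. The utility of $x$ from the outcome is $1$ if he is elected, $1/2$ if a member of $\Gamma(x)$ is elected, and $0$ otherwise. To this we add the truth-bias bonus of~\cite{BDT},
\[
\epsilon^2|B\cap\Gamma(x)|-\epsilon|B\setminus\Gamma(x)|,\qquad 0<\epsilon<\tfrac{1}{2n}.
\]
So a voter cares first about the outcome, then about naming few agents he does not confirm, and last about naming many agents he does confirm. The ballot $\Gamma(x)$ is \emph{truthful}. Throughout, SPE means a subgame perfect equilibrium in pure strategies. One always exists, by backward induction.

\subsection{Definitions and notations}
Let $d(a)$ be the popularity of $a$ and let $\Delta(G)=\max_a d(a)$. Following~\cite{BDT}, we measure a winner $w$ by the ratio $\cl R(w)=\Delta(G_{-E_w})/d(w)$, where $G_{-E_w}$ is $G$ without the out-edges of $w$. Let $\cl I_{q,D}$ be the family of instances with at most $q$ insiders and $\Delta(G)\geq D$, and put
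\[
\underline{\cl R}_q=\lim_{D\to\infty}\,\sup_{\cl I_{q,D}}\,\min_w\cl R(w),\qquad
\overline{\cl R}_q=\lim_{D\to\infty}\,\sup_{\cl I_{q,D}}\,\max_w\cl R(w),
\]
where $w$ ranges over the SPE winners of the instance.

At any point of the vote, the \emph{potential} $\rho(a)$ is the number of votes $a$ has received plus the number of his supporters who have yet to vote. Initially $\rho=d$, and at the end $\rho$ is the score. A truthful ballot leaves $\rho$ unchanged. In general a voter may \emph{drop} agents he confirms, which lowers their potential by one, and \emph{boost} agents he does not confirm, which raises it by one.

Fix numbers $\theta(a)\in[0,1)$ that strictly decrease along the order of $A$, and put $\hr=\rho+\theta$. We say that $a$ is \emph{ahead of} $b$ if $\hr(a)>\hr(b)$. The \emph{leader} is the eligible agent with the largest $\hr$.

A \emph{position} consists of the identity of the next voter and a potential vector. It determines the remaining game, up to additive constants in the utilities. An agent \emph{can win} from a position if some SPE of the remaining game elects him. He \emph{wins} from it if every SPE does.

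\subsection{Main results and paper organization}
Section~\ref{sec:add} shows that with at most one insider every SPE winner has popularity at least $\Delta(G)-1$ (Theorem~\ref{thm:one}). Section~\ref{sec:mult} constructs, for every $L\geq10$, an instance with two insiders in which $\Delta(G)=2L^2+4L$ and the only SPE winner has popularity $L^2+4L$ (Theorem~\ref{thm:two}). This determines $\underline{\cl R}_q$ and $\overline{\cl R}_q$ for all $q$ (Corollary~\ref{cor}). Section~\ref{sec:k} extends the positive result to the best equilibrium of plurality and $k$-approval. Section~\ref{sec:disc} contains remarks and open problems.

\section{The additive gap with at most one insider}\label{sec:add}
Example~\ref{exm} shows that one insider can make many voters insincere. Nevertheless, their manipulations do not add up.

\begin{thm}\label{thm:one}
In approval voting without insiders, every SPE elects the earliest most popular eligible agent. With one insider, every SPE winner $w$ satisfies $d(w)\geq\Delta(G)-1$.
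\end{thm}

\begin{proof}
For $\eta:C\to\mathbb R$, call a turn \emph{$\eta$-regular} if, for every potential vector $\rho$, every agent who can win from that turn maximizes $\lambda=\rho+\eta$ over $C$. The end of the vote is $\theta$-regular.

We claim that if $x$ is not an insider and the turn after his is $\eta$-regular, then so is his own. Let $P=\{x\}$ if $x$ is eligible, and $P=\Gamma(x)$ otherwise. His utility from the outcome is a positive constant on $P$ and zero elsewhere. Each of his ballots changes $\rho$ by a vector $\delta$ that is nonpositive on $P$ and nonnegative outside $P$.

Fix an SPE from his turn. Let $\delta$ be the change made by his ballot, let $v$ be the winner, and let $v'$ be the winner that would follow the truthful ballot. Then $v'$ maximizes $\lambda$ and $v$ maximizes $\lambda+\delta$. If $x$ is truthful then $v=v'$. Otherwise he gives up some bonus, so $v\in P$ and $v'\notin P$. Hence
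\begin{equation}\label{eq:step}
\lambda(v)\geq\lambda(v)+\delta(v)\geq\lambda(v')+\delta(v')\geq\lambda(v'),
\end{equation}
which proves the claim. Taking $\eta=\theta$ gives the first statement.

Now let $z$ be the only insider. All turns after his are $\theta$-regular. Put $\eta(a)=1$ if $a$ is $z$ or precedes $z$, and $\eta(a)=0$ otherwise. Note that the leader always maximizes $\rho+\eta$. Consider an SPE from the turn of $z$. If $z$ is not elected, the argument above applies with $P=\Gamma(z)$ and $\lambda=\hr$, and shows that the leader is elected. If $z$ is elected, then he leads after his ballot. Thus, before his ballot, $\rho(z)\geq\rho(a)$ for every earlier $a$ and $\rho(z)\geq\rho(a)-1$ for every later $a$. So $z$ maximizes $\rho+\eta$.

The turn of $z$ is therefore $\eta$-regular, and by the claim so is the first turn. Every SPE winner maximizes $d+\eta$, and the second statement follows.
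\end{proof}

By Example~\ref{exm}, the loss of one confirmation can occur.

\section{The multiplicative ratio with two insiders}\label{sec:mult}

\begin{thm}\label{thm:two}
For every integer $L\geq10$ there are an ordered network $G_L$ and a set of agents $C_0$, containing all confirmed agents, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item No agent has both an in-edge and an out-edge. Exactly two members of $C_0$ have out-edges.
\item $\Delta(G_L)=2L^2+4L$.
\item There is an agent $w$ with $d(w)=L^2+4L$ who is elected in every SPE of approval voting, for every eligible set $C$ with $C_0\subseteq C\subseteq A$.
\end{enumerate}
\end{thm}

We begin with some tools that hold in every instance. The first is~\cite[Observation~3]{BDT}, applied to a subgame. In a given position, let $\kappa(v,a)$ be the number of remaining voters who confirm $a$ and who either confirm $v$ or are $v$ himself.

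\begin{obs}\label{obs}
If an SPE from a position elects $v$, then on its path only $v$ and his supporters can be untruthful. Consequently, if $v$ can win, then
\begin{equation}\label{eq:obs}
\hr(v)>\hr(a)-\kappa(v,a)\qquad\text{for every eligible }a\neq v.
\end{equation}
\end{obs}

Indeed, every other voter gets his worst outcome, so he must maximize his bonus. Hence $v$ is never boosted on the path, and $a$ is dropped at most $\kappa(v,a)$ times.

\begin{lem}\label{lem:unconf}
Let $x$ be an eligible agent without supporters.
\begin{enumerate}[label=(\alph*),nosep]
\item No agent behind $x$ can win. If $\Gamma(x)=\emptyset$, then $x$ can win only if he is the leader.
\item At his own turn, $x$ wins if abstaining makes him the leader, and otherwise he cannot win.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\kappa(v,x)=0$ for all $v$. Also $\kappa(x,a)\leq1$ for $a\in\Gamma(x)$, and $\kappa(x,a)=0$ for other $a$. So~\eqref{eq:obs} gives (a) and the second half of (b). The first half of (b) follows from (a).
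\end{proof}

\begin{lem}\label{lem:rules}
Suppose that the next voter $x$ cannot win from a given position.
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=3em]
\item If only members of $\Gamma(x)$ can win after his truthful ballot, or if no member of $\Gamma(x)$ can win from the position, then $x$ is truthful in every SPE.
\item If $x$ has a ballot after which only members of $\Gamma(x)$ can win, then only members of $\Gamma(x)$ can win from the position.
\item Suppose that $t\in\Gamma(x)$ wins after a ballot $B\subseteq\Gamma(x)$, and that no other member of $\Gamma(x)$ can win after any ballot $B'\subseteq\Gamma(x)$ with $|B'|\geq|B|$. Then $t$ wins from the position.
\end{enumerate}
\end{lem}

\begin{proof}
In (R1), the truthful ballot gives an outcome at least as good as the equilibrium outcome, and it uniquely maximizes the bonus. In (R2), $x$ can secure a winner he confirms. In (R3), he can secure the utility $1/2+\epsilon^2|B|$. His equilibrium ballot must therefore be a subset of $\Gamma(x)$ of size at least $|B|$ that elects a member of $\Gamma(x)$.
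\end{proof}

\paragraph{The network.}
Put $K=L^2$, $N=L^2+4L$ and $\ell=3L$. The confirmed agents are the members of the \emph{teams}
\[
T_i=\{t_i^0,t_i^1,\ldots,t_i^\ell,s_i\}\quad(0\leq i<K),\qquad T_K=\{m\},
\]
and of the set $U=\{u_0,\ldots,u_{K-1}\}$. None of them confirms anybody. Write $T=\bigcup_iT_i$, $T_{>i}=\bigcup_{j>i}T_j$, $R=T\cup U$ and $w=t_0^0$. The order of the agents has four parts.

\begin{enumerate}
\item \emph{The cascade} $c_{K-1},\ldots,c_1$, where $\Gamma(c_i)=\{w\}\cup T_{>i}$.

\item \emph{The blocks} $F_0,\ldots,F_{K-1}$. The block $F_i$ consists of the following voters, in this order:
\begin{itemize}[nosep]
\item an \emph{opener}, who confirms $\{t_i^0\}$;
\item a \emph{sweeper}, who confirms $\{t_i^0\}\cup T_{>i}$;
\item for each $j=0,\ldots,\ell-1$ in turn, \emph{pivot $j$}, who confirms $\{t_i^j,s_i\}$, followed by $L$ \emph{carriers}, who confirm $\{t_i^j,t_i^{j+1}\}$;
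\item \emph{pivot $\ell$}, who confirms $\{t_i^\ell,s_i\}$;
\item the \emph{extra pivot}, who confirms $\{t_i^\ell,u_i\}$;
\item a \emph{closer}, who confirms $\{t_i^\ell\}$.
\end{itemize}

\item \emph{The ending} $b_1,\ z_1,\ e,\ r,\ u_0,\ldots,u_{K-1},\ b_2,\ z_2$, where
\[
\Gamma(z_1)=\Gamma(r)=\Gamma(z_2)=R,\qquad\Gamma(e)=U,\qquad\Gamma(b_1)=\Gamma(b_2)=\emptyset.
\]

\item The teams $T_0,\ldots,T_K$, each in the order listed above, followed by \emph{fillers}. Each filler confirms one member of $T$. Their numbers are chosen so that every member of $T_i$ has popularity exactly $N+i$.
\end{enumerate}

The fillers can be chosen in this way. A member of $T_i$ other than $w$ has at most $i$ supporters in the cascade, $i$ in earlier blocks, at most $3L+1$ in his own block and three in the ending. The total is at most $2i+3L+4\leq N+i$. Agent $w$ has $(K-1)+(L+3)+3\leq N$ supporters in the first three parts. Every member of $U$ has popularity $5$.

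Let $C_0=R\cup\{b_1,b_2,z_1,z_2\}$. Properties (i) and (ii) hold, with $d(m)=N+K$ and $d(w)=N$. From now on fix $C\supseteq C_0$.

Agents outside $C_0$ are called \emph{ordinary}. A position is \emph{clean} if no ordinary agent has received a vote and some member of $T$ has potential at least $N$. By~\eqref{eq:obs}, no ordinary agent can win from a clean position. We apply (R1)--(R3) only to ordinary voters in clean positions, so the hypothesis of Lemma~\ref{lem:rules} will always hold.

The plan is as follows. Voter $c_i$ will drop all of $T_{>i}$, since otherwise $t_i^0$ is elected. For this threat to work, $t_i^0$ must be able to overcome a deficit of one vote. His opener boosts $s_i$ ahead of the later teams, so that the sweeper loses nothing by dropping them. Pivot $0$ then drops $s_i$, provided that $s_i$ cannot win. The rest of the block guarantees this. If the pivots kept voting for $s_i$, the carriers would lift $z_1$ and $z_2$ from zero votes to the top. The carriers work in relays, so each member of the team needs only $O(L)$ of them as supporters.

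\paragraph{The ending.}
Three voters in the ending confirm all of $T$. The next lemma shows that they may be left out of the count in~\eqref{eq:obs} when we compare two members of $T$.

\begin{lem}\label{lem:end}
Consider a clean position at the turn of a block voter or of $b_1$. Let $v,a\in T$ be distinct, with $\rho(a)\geq N$. Suppose that the number $\kappa'$ of remaining block voters who confirm both is at most one. If $v$ can win, then $\hr(v)>\hr(a)-\kappa'$.
\end{lem}

\begin{proof}
Fix an SPE that elects $v$. Let $\sigma_0,\ldots,\sigma_p$ be the positions on its path, from the turn of $b_1$ until just after the ballot of $z_2$. We use the same symbols for their potential vectors. By Observation~\ref{obs}, $\sigma_0(v)\leq\rho(v)$ and $\sigma_0(a)\geq\rho(a)-\kappa'$. It therefore suffices to show that $v$ leads in $\sigma_0$.

Say that a position $\tau$ \emph{dominates} $\sigma_j$ if it has the same next voter, $\tau\geq\sigma_j$ on $R$, and $\tau=\sigma_j$ outside $R$. We prove by backward induction on $j$ that
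\begin{center}
$v$ leads in $\sigma_j$, and only members of $R$ can win from any $\tau$ that dominates $\sigma_j$.
\end{center}

In $\sigma_p$, agent $a$ has potential at least $N-4$. An ordinary agent has been boosted only by supporters of $v$ in the blocks and the ending, so he has at most $K+3L+4\leq N-6$ votes. By~\eqref{eq:obs}, he cannot win from any $\tau$ that dominates $\sigma_p$. The remaining voters are members of $T$ and fillers, so $\kappa(v',a')=0$ whenever $v'\in C_0$ and $a'\neq v'$. Hence the leader wins from every such $\tau$. Taking $\tau=\sigma_p$ shows that $v$ leads in $\sigma_p$, and so the leader of every such $\tau$ is in $R$.

Let $j<p$, let $x$ be the next voter in $\sigma_j$, and let $\tau$ dominate $\sigma_j$.

Suppose first that $\Gamma(x)\subseteq U$. Then $x$ is truthful on the path, so $\sigma_j$ and $\sigma_{j+1}$ have the same vector and $v$ leads in $\sigma_j$. If an SPE from $\tau$ elected an agent outside $R\cup\{x\}$, then $x$ would be truthful in it, contrary to the induction hypothesis.

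Otherwise $\Gamma(x)=R$. Let $B$ be his ballot on the path. The ballot $B\cup R$ leads to a position that dominates $\sigma_{j+1}$, and hence to a winner he confirms. By truth-bias, $B\supseteq R$. Thus $B$ only boosts agents outside $R$, and $v$ leads already in $\sigma_j$. From $\tau$, the ballot $B$ leads to a position that dominates $\sigma_{j+1}$. So again only members of $R\cup\{x\}$ can win from $\tau$.

Finally, suppose that $x\notin R$ can win from $\tau$. By Lemma~\ref{lem:unconf}(b), abstaining makes him the leader in $\tau$. It then also makes him the leader in $\sigma_j$, so he wins from $\sigma_j$. This contradicts the election of $v$.
\end{proof}

\paragraph{A single block.}
Fix $0\leq i<K$ and put $h=N+i$. We write $t^j,s,u$ for $t_i^j,s_i,u_i$, and set $Z=\{b_1,z_1,u,b_2,z_2\}$. For $0\leq j\leq\ell$, a clean position at the turn of pivot $j$ of $F_i$ is \emph{$j$-ready} if the following conditions hold:
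\begin{itemize}[nosep]
\item $\rho(s)=h+1$ and $\rho(t^j)=\cdots=\rho(t^\ell)=h$;
\item the members of $T$ who precede $t^j$ have potential at most $h-1$;
\item the members of $T_{>i}$ have potential at most $h$, and those of $U\setminus\{u\}$ have potential $5$;
\item if $j<\ell$, then $\rho(a)=\min\{d(a)+jL,\,h-5\}$ for all $a\in Z$;
\item if $j=\ell$, then $\rho(u)=h$, $\rho(z_1)=\rho(b_2)=\rho(z_2)=h-1$ and $\rho(b_1)=h-2$.
\end{itemize}

\begin{lem}\label{lem:ready}
Agent $t^j$ wins from every $j$-ready position.
\end{lem}

\begin{proof}
We use backward induction on $j$. By (R3), it suffices to prove two statements.
\begin{enumerate}[label=(\Alph*),nosep]
\item If pivot $j$ votes for $\{t^j,s\}$ or for $\{s\}$, then $s$ cannot win.
\item If pivot $j$ votes for $\{t^j\}$, then $t^j$ wins.
\end{enumerate}
Recall that ties within $C_0$ are broken in the order $b_1,z_1,U,b_2,z_2,T$.

\medskip\noindent\emph{Proof of (A) for $j=\ell$.}
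Suppose that some SPE elects $s$. No later block voter confirms $s$, so the potentials do not change until the turn of $z_1$. We show that if $z_1$ is truthful, then only members of $U$ can win. This is a contradiction: $z_1$ confirms all of $U$, so he prefers the truthful ballot to any ballot that elects $s$.

Let $z_1$ be truthful. By (R2), applied to $e$, it is enough to show that $u$ wins after $e$ votes for $U\cup\{z_2\}$. At the turn of $r$ we then have
\[
\rho(s)=h+1,\qquad\rho(u)=\rho(z_2)=h,\qquad\rho(z_1)=\rho(b_2)=h-1,\qquad\rho(b_1)=h-2,
\]
and the other members of $T$ have potential at most $h$. By~\eqref{eq:obs}, no member of $U\setminus\{u\}$ can win after any ballot of $r$.

Suppose that $r$ votes for $R\setminus\{s\}$. The members of $U$ who precede $u$ abstain, by Observation~\ref{obs}. Agent $u$ can then vote for $\{b_2\}$. This leaves $u$ first and $b_2$ second, so $u$ wins by Lemma~\ref{lem:unconf}(a).

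Suppose instead that $r$ votes for a subset of $R$ that contains $s$. If a member of $T$ were elected, then $b_2$ and all of $U$ would abstain. By abstaining, $z_2$ would then have potential $h$, with all of $T$ at most $h$ and everyone else at most $h-1$. He would win, by Lemma~\ref{lem:unconf}(b). So no member of $T$ can win after such a ballot. By (R3), applied to $r$ with $B=R\setminus\{s\}$, agent $u$ wins.

\medskip\noindent\emph{Proof of (B) for $j=\ell$.}
Now all of $R$ has potential at most $h$, and the extra pivot is next. Suppose that he votes for $\{t^\ell,u\}$ or for $\{u\}$, and that $u$ is elected. No later block voter confirms $u$, so the potentials do not change until the turn of $z_1$. If $z_1$ abstains, all potentials are at most $h-1$, his own is $h-1$, and that of $b_1$ is $h-2$. So $z_1$ wins by Lemma~\ref{lem:unconf}(b), a contradiction.

Suppose that the extra pivot votes for $\{t^\ell\}$, and let the closer vote for $\{t^\ell,b_1\}$. Then $t^\ell$ is the leader. Agent $b_1$ has potential $h-1$ and is ahead of all other agents outside $T$. By Lemma~\ref{lem:unconf}(a), nobody outside $T$ can win. No remaining block voter confirms $t^\ell$, so by Lemma~\ref{lem:end} no other member of $T$ can win. Thus $t^\ell$ wins. Applying (R2) to the closer and then (R3) to the extra pivot gives (B).

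\medskip\noindent\emph{Proof of (A) for $j<\ell$.}
The next $L$ carriers have ballots that lead to a $(j+1)$-ready position: all of them vote for $t^{j+1}$, one of them drops $t^j$, and together they give each member of $Z$ the required number of boosts. For $j+1<\ell$ this number is at most $L$ by definition. For $j+1=\ell$ it is at most $5$, because $(\ell-1)L\geq N+K>h$, so all of $Z$ is already at $h-5$. By induction, $t^{j+1}$ wins from the resulting position. Applying (R2) to the carriers, from last to first, shows that only $t^j$ and $t^{j+1}$ can win.

\medskip\noindent\emph{Proof of (B) for $j<\ell$.}
After this ballot $t^j$ is the leader. Suppose that the next $L$ carriers are truthful. Then no remaining block voter confirms $t^j$, so by Lemma~\ref{lem:end} no other member of $T$ can win. An agent $v\notin T$ has $\rho(v)\leq h-5$ and $\kappa(v,t^j)\leq3$, so he cannot win either. Thus $t^j$ wins. These carriers confirm $t^j$, so by (R1), applied from last to first, they are indeed truthful.
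\end{proof}

\paragraph{The threats.}
For $0\leq i<K$ and $h=N+i$, let $Q_i$ be the set of potential vectors in which
\begin{itemize}[nosep]
\item the members of $T_0,\ldots,T_{i-1}$ have potential at most $h-1$, and those of $T_i$ have potential $h$;
\item the members of $T_{>i}$ have potential $h$ or $h+1$, and at least one of them has $h+1$;
\item the members of $U$ have potential $5$, and all agents outside $R$ have potential $0$.
\end{itemize}

\begin{prop}\label{prp:threat}
If the potential vector at the start of $F_0$ belongs to $Q_i$, then $t_i^0$ wins.
\end{prop}

\begin{proof}
Let $\rho\in Q_i$, and consider first the position with vector $\rho$ at the start of $F_i$. Let the opener vote for $\{t_i^0,s_i\}$. The sweeper can then reach a $0$-ready position by voting for $\{t_i^0\}$. By Lemma~\ref{lem:ready} and (R2), only members of $\{t_i^0\}\cup T_{>i}$ can win from his turn. At that turn every $v\in T_{>i}$ is behind $s_i$, and no remaining block voter confirms both $v$ and $s_i$. By Lemma~\ref{lem:end}, $v$ cannot win. So $t_i^0$ wins from the sweeper's turn, and by (R2) also from the opener's.

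We now go backwards through the voters of $F_{i-1},\ldots,F_0$, keeping the vector $\rho$. We show that each of them is truthful, so that $t_i^0$ wins from his turn as well. Let $x$ belong to $F_j$, with $j<i$. If $x$ is the sweeper, then he confirms $t_i^0$ and (R1) applies. Otherwise $\Gamma(x)\subseteq T_j\cup\{u_j\}$. Choose $a\in T_{>i}$ with $\rho(a)=h+1$. A member $v$ of $T_j$ has $\rho(v)\leq h-1$, and the only remaining block voter who may confirm both $v$ and $a$ is the sweeper of $F_j$. By Lemma~\ref{lem:end}, $v$ cannot win. By~\eqref{eq:obs}, neither can $u_j$. So (R1) applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It remains to prove (iii). For $1\leq i\leq K$, let $\rho_i$ be the vector that gives potential $N+\min\{i,j\}$ to the members of $T_j$, potential $5$ to the members of $U$, and $0$ to everyone else. We show by induction on $i$ that $w$ wins from the position with vector $\rho_i$ in which exactly $c_{i-1},\ldots,c_1$ remain to vote before $F_0$. For $i=K$ this is the initial position.

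For $i=1$ we have $\rho_1\in Q_0$, and Proposition~\ref{prp:threat} applies.

Now let $1\leq i<K$, and consider the turn of $c_i$ with vector $\rho_{i+1}$. The ballot $\{w\}$ leads to $\rho_i$, from which $w$ wins. Every other nonempty ballot contained in $\Gamma(c_i)$ names a member of $T_{>i}$, and so leads to a vector in $Q_i$. The voters $c_{i-1},\ldots,c_1$ all confirm $t_i^0$. By Proposition~\ref{prp:threat} and (R1), they are then truthful and $t_i^0$ wins. Since $c_i$ does not confirm $t_i^0$, rule (R3) shows that $w$ wins from the turn of $c_i$.
\end{proof}

\begin{cor}\label{cor}
In approval voting, $\underline{\cl R}_q=\overline{\cl R}_q=1$ for $q\leq1$, and $\underline{\cl R}_q=\overline{\cl R}_q=2$ for $q\geq2$. In the model $C=A$, the ratios $\underline{\cl R}$ and $\overline{\cl R}$ of~\cite{BDT} for the best and the worst SPE both equal $2$, even over networks in which no agent has both an in-edge and an out-edge.
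\end{cor}

\begin{proof}
The case $q\leq1$ follows from Theorem~\ref{thm:one}. The upper bound of $2$ is that of~\cite[Theorem~8]{BDT}, and the argument holds for every $C$: by~\eqref{eq:obs}, an agent has at most $d(w)$ supporters who are neither the winner $w$ nor supporters of $w$, and he has at most $d(w)$ who are supporters of $w$. For the lower bounds, apply Theorem~\ref{thm:two} with $C=C_0$ and with $C=A$. The additive gap is $L^2$ and the ratio is $2-4/(L+4)$.
\end{proof}

\section{Extension to $k$-approval}\label{sec:k}
In $k$-approval a ballot contains at most $k$ names, and plurality is the case $k=1$. The bonus is now maximized by every subset of $\Gamma(x)$ of size $\min\{k,|\Gamma(x)|\}$, and we call all of these ballots truthful. This freedom can create very bad equilibria~\cite[Theorem~7]{BDT}. For the best equilibrium, the bound of Theorem~\ref{thm:one} survives.

\begin{prop}\label{prp:k}
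For every $k\geq1$, $k$-approval voting with at most one insider has an SPE whose winner has popularity at least $\Delta(G)-1$.
\end{prop}

\begin{proof}
We construct the SPE backwards, so that in each subgame the winner maximizes $\lambda$. As in the proof of Theorem~\ref{thm:one}, we take $\lambda=\rho+\eta$ up to and including the insider's turn, and $\lambda=\hr$ after it. If there is no insider, we take $\lambda=\hr$ throughout.

Let $x$ be a voter who is not an insider. He has a truthful ballot that does not lower $\max\lambda$: if he confirms a maximizer, include one. The winner $v'$ after this ballot maximizes the current $\lambda$. If the ballot is optimal, let $x$ cast it. Otherwise, with $P$ as before, an optimal ballot elects some $v\in P$ while $v'\notin P$, and~\eqref{eq:step} shows that $v$ is a maximizer.

If the insider has a ballot that elects him, then he leads after it, and so he maximizes $\rho+\eta$ as before. If he has none, the previous paragraph, with $\lambda=\hr$ and with $P$ the set he confirms, gives an optimal ballot that elects the leader. The leader also maximizes $\rho+\eta$.
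\end{proof}

\section{Discussion and open problems}\label{sec:disc}

\paragraph{Candidates whom nobody confirms.}
In $G_L$ with $C=C_0$, nobody confirms $z_1$ or $z_2$. Yet by Theorem~\ref{thm:one}, making either of them ineligible raises the winner's popularity from $L^2+4L$ to at least $2L^2+4L-1$. More generally, take any network in which no agent both confirms and is confirmed. If only confirmed agents are eligible, a most popular agent is elected. If write-in votes for the others are allowed, almost half of this popularity can be lost.

\paragraph{The voting order.}
The insiders of $G_L$ vote after the voters who use them as threats. This is essential. If all $q$ insiders of an instance vote first, then the leader after their ballots wins. The winner is not boosted on the path, and every other agent is dropped at most $q$ times by these ballots, so the additive gap is at most $q$.

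\begin{qst}
With a fixed number of insiders and a uniformly random voting order, does the expected popularity of the winner approach $\Delta(G)$, in ratio, as $\Delta(G)\to\infty$?
\end{qst}

\paragraph{The form of truth-bias and the length of ballots.}
Theorem~\ref{thm:one} uses only the facts that the bonus is small and that the truthful ballot uniquely maximizes it. Theorem~\ref{thm:two} uses more of the bonus of~\cite{BDT}: rule (R3) needs any number of omissions to cost less than one false approval. The construction also uses long ballots, and we do not know whether two insiders are harmful in the setting of Proposition~\ref{prp:k}.

\begin{qst}
In plurality voting with a fixed number of insiders, is there always an SPE whose winner has popularity $(1-o(1))\Delta(G)$?
\end{qst}

\end{document}
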